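# How Much Independence Does Delay-Optimal Coded Retrieval Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Files stored with an $(n,k)$ erasure code are downloaded by $L\ge2$ threads, where $n\ge L+k-1$. Chen et al. proved that giving all threads to the oldest request minimizes delay when chunk downloading times are i.i.d. exponential. We determine how far the independence assumption can be weakened. We keep unit-mean exponential marginals, take Poisson arrivals, and assume only that any $t$ downloading times are independent. The *guaranteed capacity* of a scheme is the supremum of the arrival rates at which its mean delay is finite for every such joint law.

We give an exact variational formula for the guaranteed capacity of this greedy scheme for every $t$. For fixed $k$, it is $\Theta(1)$ when $4\le t\le7$, $\Theta(L/\log L)$ when $8\le t\le15$, and $\Theta(L)$ when $t\ge16$. It equals the full capacity $L/k$ if and only if $t\ge4(L+k-1)$. Without redundant downloads, $t=4$ already gives $L/k$.

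We then consider all on-line schemes, with pausing and randomization allowed, that are exactly delay-optimal in the i.i.d. model on every finite arrival sequence. For $4\le t\le7$, their best guaranteed capacity is $L$ when $k=1$, but only $\Theta(\log L/\log k)$ when $2\le k\le L$.

## I. INTRODUCTION

A storage cloud that uses an $(n,k)$ code can rebuild a file from any $k$ of its $n$ chunks. A client with $L$ threads may therefore start more downloads than it needs and drop the slow ones. Chen et al. [1] showed that the most aggressive version of this idea is the best one. If $n\ge L+k-1$ and downloading times are i.i.d. exponential, the *greedy* scheme, which puts every thread on the oldest request, is delay-optimal. It supports the same arrival rates as the *sharing* scheme, which downloads only $k$ chunks per file.

The evidence for this model consists of a marginal distribution and a nearly vanishing autocorrelation, measured on Amazon S3 [1], [2]. These statistics concern one or two downloads at a time. The service time of the greedy scheme depends on $L+k-1$ downloads, and its waiting time depends on many service times. This leads to our question: *if every $t$ downloads behave exactly as in the model, how much of the conclusion survives?*

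We measure time in units of the mean downloading time, and assume Poisson arrivals, exponential marginals, $L\ge2$ and $n\ge L+k-1$. As in [1], a queue is stable if its mean delay is finite. Our contributions are the following.

- We find the arrival rate up to which the greedy scheme is stable under every $t$-wise independent law. It is the reciprocal of the worst mean service time of one request whose chunks are $\lfloor t/4\rfloor$-wise independent. The table gives its order, with absolute implied constants. It equals $L/k$ exactly when $t\ge4(L+k-1)$.

| Independence | Greedy | Sharing |
|---|---|---|
| $t\le3$ | $0$ | $0$ |
| $4\le t\le7$ | $\Theta(L/(k+L))$, and exactly $1$ if $k=1$ | $L/k$ |
| $8\le t\le15$ | $\Theta(L/(k+\log L))$ | $L/k$ |
| $t\ge16$ | $\Theta(L/k)$ | $L/k$ |

- We show that choosing another optimal scheme removes the loss for replicated files but not for coded files. Here "optimal" means exactly optimal in the i.i.d. model on every finite arrival sequence, with pausing and randomization allowed. For $k=1$, some optimal scheme keeps the full capacity $L$ whenever $t\ge4$. For $2\le k\le L$, we construct one stationary, ergodic, 7-wise independent law under which *every* optimal scheme has infinite mean delay above rate $O(\log L/\log k)$.

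- We show that this last bound is tight in two ways. A new optimal scheme guarantees rate $\Omega(\log L/\log k)$ for $t\ge4$. For $t\ge8$, another optimal scheme guarantees a rate that tends to $L/k$ as $n\to\infty$.

Section II reviews earlier work, and Section III gives the model. Section IV develops criteria for stability and instability. Section V treats the greedy and sharing schemes. Sections VI and VII treat general optimal schemes for $k=1$ and $k>1$. Section VIII concludes.

## II. RELATED WORK

Sun et al. extended [1] to heterogeneous codes, low redundancy and several non-exponential distributions [3], and to other delay metrics [4]. Shah et al. [5] studied when redundant requests help. The theorems in these works assume mutually independent service times. Redundancy is known to reduce the stability region when the copies of a job are correlated or identical [6], [7]. That dependence is visible in a single pair of downloads, whereas ours is invisible in any $t$ of them.

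For single-server queues, Daley and Rolski [8] studied how dependence affects the finiteness of waiting-time moments. Hajek and He [9] showed that inputs with equal mean and autocorrelation can produce very different queues.

The closest techniques come from hashing. Four-wise independence gives linear probing a constant average insertion cost [10], and three-wise independence does not [11]. The step from $t=3$ to $t=4$ in our table is the queueing counterpart of that fact, and we do not regard it as our contribution. Peled et al. [12] determined the order of the largest probability that $t$-wise independent bits all equal one. Lemma 4.2 achieves that order for $t=3$ at many scales at once, using the mending idea of O'Donnell and Zhao [13]. We also use the standard duality between limited independence and low-degree majorants [12], [14]. The example in Theorem 5.2(ii) adapts the known logarithmic bias of linear and affine min-wise hashing [11], [15].

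Our subject is how dependence within a request and dependence across requests combine under redundant downloading. To our knowledge, neither the resulting capacity formula nor the conflict between delay optimality and guaranteed capacity was known.

## III. SYSTEM MODEL

### A. Problem Formulation

Put $N=L+k-1$, and assume $L\ge2$ and $n\ge N$ throughout. Requests arrive at an initially empty system at the points $\alpha_1<\alpha_2<\cdots$ of a Poisson process of rate $\lambda$. Chunk $j$ of request $i$ needs downloading time $X_{i,j}$. We call $X_i=(X_{i,1},\dots,X_{i,n})$ a *row* of the array $X$.

Each thread serves one chunk at a time, and each chunk uses at most one thread. The *age* of a chunk is the service it has received, and the chunk finishes when its age reaches $X_{i,j}$. As in the preemptive model of [3], downloads may be paused and resumed at no cost. Request $i$ departs at the time $d_i$ when its $k$th chunk finishes. Its delay is $D_i=d_i-\alpha_i$, and the mean delay is
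$$\overline D=\limsup_{M\to\infty}\frac1M\sum_{i=1}^M\mathbb E D_i .$$

A scheme is on-line: it sees only past arrivals, past completions and its own random coins. The array, the arrivals and the coins are mutually independent. We write $P$ for the law of a row of i.i.d. unit exponentials.

**Definition 3.1.** A family of downloading times is *$t$-wise exponential* if every set of at most $t$ of them consists of i.i.d. unit exponentials.

**Definition 3.2.** The *guaranteed capacity* $C_t(\pi)$ of a scheme $\pi$ is the supremum of the rates $\lambda$ at which $\overline D<\infty$ for every $t$-wise exponential array. The supremum of the empty set is $0$.

Our lower bounds on $C_t$ give stability at every smaller rate. Our upper bounds give instability at every larger rate, using arrays whose rows form a stationary ergodic sequence.

**Definition 3.3.** A scheme is *delay-optimal* if, for the i.i.d. array and every finite deterministic arrival sequence, it minimizes $\sum_i\mathbb ED_i$ among on-line schemes.

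This finite-sequence notion follows [3], and the proof in [1] establishes it for the greedy scheme.

### B. Thread Allocation Schemes

The **greedy scheme** serves requests one at a time in arrival order. It starts chunks $1,\dots,L$, and starts the next chunk whenever one finishes, until $k$ have finished. The **sharing scheme** downloads only chunks $1,\dots,k$ of each request, in first-come-first-served (FCFS) order. Neither scheme pauses a download.

A small example shows the mechanism behind our results. Let $L=n=2$ and $k=1$, and mark each request with probability $1/2$. Draw a marked row from $P$ conditioned on its two entries lying on the same side of the median $\ln2$. Draw an unmarked row conditioned on their lying on opposite sides. The mixture is $P$, and a single entry says nothing about the mark. If the marks are 3-wise independent, then detecting any dependence takes two entries from each of four rows, so the array is 7-wise exponential.

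Nevertheless, the mean greedy service time of a marked request is $\ln2$ rather than $1/2$. When $\lambda>1/\ln2$, a run of marks overloads the greedy scheme. The sharing scheme does not notice the marks at all.

Call a request *partial* if between $1$ and $k-1$ of its chunks have finished. The next lemma is the argument of [1], together with its equality case.

**Lemma 3.4.** Consider the i.i.d. array and finite arrival sequences.

(a) A scheme is delay-optimal if, almost surely, it keeps all threads busy whenever a request is present and never has two partial requests.

(b) A delay-optimal scheme almost surely never has two partial requests.

*Proof.* By memorylessness, we may generate completions from a Poisson process of rate $L$. Each point is labelled with a uniformly random thread and produces a completion if that thread is busy. Let $c_j$ be the time of the $j$th completion. Let $c_0^*=0$, and let $c_j^*$ be the first point after $\max(c_{j-1}^*,\alpha_{\lceil j/k\rceil})$. By induction $c_j\ge c^*_j$, with equality if all threads are busy whenever a request is present.

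The $j$th departure occurs no earlier than $c_{jk}$, with equality exactly when it leaves no partial request behind. Hence $\sum_i d_i\ge\sum_jc^*_{jk}$. The schemes in (a), which include the greedy scheme, attain equality. If two requests are ever partial together, the next departure leaves one of them behind, and the inequality is strict. This proves (b). ∎

In this coupling the $j$th departure time has mean at least $jk/L$. Therefore $C_t(\pi)\le L/k$ for every $t$ and $\pi$.

## IV. ANALYSIS OF STABILITY

### A. A Sufficient Condition

A function of a row has *degree $a$* if it is a finite sum of functions that each depend on at most $a$ coordinates and have a finite fourth moment under $P$.

**Lemma 4.1.** Let $a\ge1$, let $X$ be $4a$-wise exponential, and let $\omega_1,\omega_2,\dots$ be i.i.d. coins. Suppose that
$$0\le Y(x,\omega)\le C\Big(1+\sum_jx_j\Big),\qquad \mathbb E_\omega Y(x,\omega)\le h(x),$$
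where $h$ has degree $a$ and $\lambda\,\mathbb E_Ph<1$. Then the single-server FCFS queue with i.i.d. exponential interarrival times of rate $\lambda$ and service times $Y(X_i,\omega_i)$ has $\sup_i\mathbb ED_i<\infty$.

*Proof.* Put $\delta=1/\lambda-\mathbb E_Ph>0$. Let $\xi_i$ be the sum of the three centered variables
$$h(X_i)-\mathbb E_Ph,\qquad Y(X_i,\omega_i)-\mathbb E_\omega Y(X_i,\omega),\qquad 1/\lambda-(\alpha_{i+1}-\alpha_i).$$
For each of the three, the sum over an interval $I$ has fourth moment $O(|I|^2)$. For the first, every term in the expansion involves at most $4a$ entries, so the moment is the same as for the i.i.d. array. For the second, the summands are independent and centered given $X$, and have bounded fourth moments. The third is i.i.d. Thus $\|\sum_{v\in I}\xi_v\|_4\le b|I|^{1/2}$ for some constant $b$.

Fix $i$, and let $T_m=\xi_{i-m+1}+\dots+\xi_i$. Unrolling Lindley's recursion gives
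$$D_i\le\alpha_{i+1}-\alpha_i+\max_{1\le m\le i}(T_m-\delta m).$$
Let $T_j^*$ be the maximum of $|T_m|$ over $m\le\min(i,2^j)$. Each such $T_m$ is a sum of at most one dyadic block of each length $2^l$, and there are at most $2^{j-l}$ blocks of that length. Hence
$$\|T_j^*\|_4\le\sum_{l=0}^j2^{(j-l)/4}\,b\,2^{l/2}\le7b\,2^{j/2}.$$
Since $(y-z)^+\le y^4/z^3$ for $y\ge0$ and $z>0$,
$$\mathbb ED_i\le\frac1\lambda+\sum_{j\ge0}\mathbb E(T_j^*-\delta2^{j-1})^+\le\frac1\lambda+\frac{16(7b)^4}{\delta^3}.\qquad∎$$

### B. Constructing Unstable Arrays

We need marks that can be arbitrarily rare and still form long runs.

**Lemma 4.2.** For every $p\in(0,1)$, there is a stationary, ergodic, 3-wise independent sequence $(B_i)$ of Bernoulli$(p)$ variables with
$$\sum_{m\ge1}\Pr(B_1=\dots=B_m=1)=\infty. \tag{1}$$

*Proof.* For a binary word $x$, let $v(x)$ count the nonempty intervals on which $x$ is all ones. This count is superadditive under concatenation. Call a law $Q$ on $\{0,1\}^m$ *admissible* if it is 3-wise independent with Bernoulli$(p)$ marginals, and put $V(Q)=\mathbb E_Qv/m$. We first show that, by passing to longer words, $V$ can always be increased by an amount that depends only on $p$.

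*Step 1: adding a long run.* Let $\chi(b)=(b-p)/\sqrt{p(1-p)}$ and $\chi_I=\prod_{i\in I}\chi(x_i)$. A nonnegative measure is an admissible law exactly when it integrates $\chi_I$ to $\mathbf 1[I=\emptyset]$ for all $|I|\le3$. Since $\chi(0)<0<\chi(1)$, there are $w_0,w_1>0$, depending only on $p$, with
$$w_0\chi(0)^2+w_1\chi(1)^2=\tfrac12e^{-1/2},\qquad w_0\chi(0)^3+w_1\chi(1)^3=0 .$$

Fix an admissible $Q$ and concatenate $K$ independent blocks with law $Q$. Put
$$M=mK,\qquad Z=M^{-1/2}\sum_{i\le M}\chi(x_i),\qquad \varphi(z)=\tfrac12(e^{-1/2}-\cos z).$$
As $|\varphi|<1$, the measure
$$\rho=(1-\varphi(Z))\,Q^{\otimes K}+\frac{w_0\delta_{\mathbf 0}+w_1\delta_{\mathbf 1}}M$$
is nonnegative. Here $\delta_{\mathbf 0}$ and $\delta_{\mathbf 1}$ are unit masses at the two constant words. For $|I|\le3$, define the error $e_I=\int\chi_I\,d\rho-\mathbf 1[I=\emptyset]$.

We claim that $e_I=o(K^{-d/2})$ as $K\to\infty$, uniformly over the sets $I$ that meet exactly $d$ blocks. For $d=0$ this follows from the central limit theorem. For $I\ne\emptyset$,
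$$e_I=\tfrac12\operatorname{Re}\mathbb E_{Q^{\otimes K}}[e^{\mathrm iZ}\chi_I]+\frac{w_0\chi(0)^{|I|}+w_1\chi(1)^{|I|}}M. \tag{2}$$
The expectation factors over blocks. The blocks missed by $I$ together contribute $e^{-1/2}+o(1)$. By Taylor expansion, a block that meets $I$ in a nonempty set $J$ contributes
$$\frac{\mathrm i\,b_J}{\sqrt M}+O(1/K),\qquad b_J=\mathbb E_Q\Big[\chi_J\sum_{i\le m}\chi(x_i)\Big]\in\mathbb R.$$
Admissibility gives $b_J=1$ if $|J|=1$, and $b_J=0$ if $|J|=2$. There are four cases.

- If $d=1$, the leading term of the expectation is imaginary, and the last term of (2) is $O(1/K)$.
- If $d=|I|=2$, the first term of (2) is $-(\frac12e^{-1/2}+o(1))/M$, and the last term cancels its leading part.
- If $d=2$ and $|I|=3$, the first term is $O(K^{-3/2})$ and the last is zero.
- If $d=3$, the leading term of the expectation is imaginary and the last term is zero.

This proves the claim. There are $O(K^d)$ sets that meet $d$ blocks, so $\varepsilon=(\sum_Ie_I^2)^{1/2}\to0$.

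*Step 2: removing the errors.* Let $\Pi$ be the product Bernoulli$(p)$ law on $\{0,1\}^M$. By hypercontractivity [16, Ch. 10], every polynomial $f$ of degree at most three satisfies $\|f\|_{L^2(\Pi)}\le C_p\|f\|_{L^1(\Pi)}$, where $C_p$ depends only on $p$. On these polynomials, the linear functional $\chi_I\mapsto e_I$ therefore has norm at most $\eta=C_p\varepsilon$ with respect to $L^1(\Pi)$. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\eta$ and $\mathbb E_\Pi[g\chi_I]=e_I$ for all $|I|\le3$. Then
$$Q'=\frac{\rho+(\eta-g)\Pi}{1+\eta}$$
is admissible.

Let $\bar v$ be the sum of $v$ over the $K$ blocks, divided by $M$. By superadditivity,
$$(1+\eta)V(Q')\ge\mathbb E_{Q^{\otimes K}}[(1-\varphi(Z))\bar v]+\frac{w_1(M+1)}{2M}.$$
The law of large numbers gives $\bar v\to V(Q)$ in $L^1$, and $\mathbb E\varphi(Z)\to0$. So $V(Q')\ge V(Q)+w_1/4$ for large $K$.

*Step 3: a stationary sequence.* Starting from one bit and iterating, we obtain admissible laws $Q_j$ on $m_j$ bits with $V(Q_j)\ge2^j$, for $j\ge1$. Concatenate independent blocks, using $Q_j$ with probability proportional to $2^{-j}/m_j$. The mean block length is finite, so this regenerative sequence has a stationary ergodic version. Given the block boundaries and types, any three bits are i.i.d. Bernoulli$(p)$, so the same holds unconditionally.

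A given site lies in a block of type $j$ with probability $2^{-j}$, at a uniform position. The left side of (1) is the mean number of all-one intervals that start at that site. It is therefore at least $\sum_j2^{-j}V(Q_j)=\infty$. ∎

**Lemma 4.3.** Let $a\ge0$, and let $\nu$ be an $a$-wise exponential row law with bounded density with respect to $P$. There is a stationary ergodic sequence $(B_i,X_i)$ with the following properties. We call request $i$ *marked* if $B_i=1$.

(a) The array $X$ is $(4a+3)$-wise exponential.

(b) Given $B$, the rows are independent and have densities with respect to $P$, and marked rows have law $\nu$.

(c) Suppose that $\lambda\sigma>1$, and that a scheme satisfies
$$\mathbb E\Big[\sum_{i=u+1}^{u+\ell}(d_i-\alpha_{u+1})\,\Big|\,B\Big]\ge\sigma\,\frac{\ell(\ell+1)}2 \tag{3}$$
whenever requests $u+1,\dots,u+\ell$ are all marked. Then $\overline D=\infty$.

*Proof.* Choose $p\in(0,1)$ with $p\nu\le P$, and put $\nu'=(P-p\nu)/(1-p)$. This law is also $a$-wise exponential. Take $B$ from Lemma 4.2. Given $B$, draw the rows independently, from $\nu$ if marked and from $\nu'$ otherwise. The resulting sequence is stationary and ergodic, and (b) holds.

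Consider at most $4a+3$ entries. At most three rows contain more than $a$ of them. The marks of those rows are independent, so those rows are i.i.d. with law $P$. Given $B$ and those rows, the remaining selected entries are i.i.d. unit exponentials. This proves (a).

For (c), the expected sum of $\alpha_i-\alpha_{u+1}$ over the run is $\ell(\ell-1)/(2\lambda)$. Subtract this from (3), and sum over the maximal runs of marks in $\{1,\dots,M\}$. This gives
$$\frac1M\sum_{i\le M}\mathbb ED_i\ge\Big(\sigma-\frac1\lambda\Big)\frac{\mathbb E\,v(B_1,\dots,B_M)}M .$$
The right side tends to infinity by (1). ∎

For example, take $a=0$, and let $\nu$ be $P$ conditioned on all entries exceeding $T$. Each marked request needs at least $T$ units of thread time, so every scheme satisfies (3) with $\sigma=T/L$. Since $T$ is arbitrary, $C_t(\pi)=0$ for every $\pi$ when $t\le3$.

## V. ANALYSIS OF THE GREEDY AND SHARING SCHEMES

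Let $S(x)$ be the greedy service time of a request with row $x$. To compute it, start with $L$ loads equal to zero and add $x_1,\dots,x_N$ in turn, each to a currently smallest load. Then $S(x)$ is the smallest final load. The sorted load vector is coordinatewise nondecreasing in $x$, and its entries sum to $\sum_{j\le N}x_j$. Hence $S$ is continuous, and
$$S(y)\le S(x)\le S(y)+\sum_{j\le N}(x_j-y_j)\qquad\text{whenever }y\le x. \tag{4}$$
Define
$$s_a=\sup\{\mathbb E_\nu S:\ \nu\text{ is an }a\text{-wise exponential row law}\}.$$
Thus $s_0=\infty$ and $s_a\ge\mathbb E_PS=k/L$.

**Theorem 5.1.** For every $t\ge1$, $\;C_t(\mathrm{greedy})=1/s_{\lfloor t/4\rfloor}$.

*Proof.* Let $a=\lfloor t/4\rfloor$. The case $a=0$ was settled above, so let $a\ge1$ and fix $\varepsilon>0$. Round each coordinate $x_j$ down to a point $\hat x_j$ of a finite grid containing $0$. Choose the grid so that $\sum_j\mathbb E_P(x_j-\hat x_j)\le\varepsilon$, and let $\hat P$ be the law of $\hat x$ under $P$.

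Maximize $\mathbb E_{\hat\nu}S$ over the grid laws $\hat\nu$ that agree with $\hat P$ on every set of at most $a$ coordinates. This is a finite linear program. Let $\hat s$ be its value. By duality, there is a function $\hat h$ of degree $a$ on the grid with $\hat h\ge S$ and $\mathbb E_{\hat P}\hat h=\hat s$.

By (4), the function $h(x)=\hat h(\hat x)+\sum_j(x_j-\hat x_j)$ dominates $S$. It has degree $a$ and mean at most $\hat s+\varepsilon$. Hence $s_a\le\hat s+\varepsilon$, and Lemma 4.1 gives stability for $\lambda<1/(\hat s+\varepsilon)$.

Conversely, take an optimal $\hat\nu$, and let $\nu$ have density $\hat\nu(\hat x)/\hat P(\hat x)$ with respect to $P$. This density is bounded. The law $\nu$ is $a$-wise exponential because, given $\hat x$, its coordinates are independent exponentials conditioned on their own cells. By (4), $\hat s\le\mathbb E_\nu S\le s_a$.

Apply Lemma 4.3 to $\nu$, noting that $t\le4a+3$. Under the greedy scheme,
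$$d_{u+l}-\alpha_{u+1}\ge S(X_{u+1})+\dots+S(X_{u+l}),$$
so (3) holds with $\sigma=\hat s$. The scheme is therefore unstable for $\lambda>1/\hat s$. Letting $\varepsilon\to0$ completes the proof. ∎

We next evaluate $s_a$. The following theorem and Theorem 5.1 give the greedy column of the table and the threshold $t=4(L+k-1)$.

**Theorem 5.2.**

(i) $\lceil k/L\rceil\le s_1\le(L+k-1)/L$.

(ii) $\max\{k,\frac1{16}\log_2L\}/L\le s_3\le s_2\le(5k+4\ln L)/L$.

(iii) $s_4\le(5k+32)/L$.

(iv) $s_a=k/L$ if and only if $a\ge L+k-1$.

*Proof.* (i) The smallest load is at most the average load. For the lower bound, make all entries of the row equal.

*Upper bounds in (ii) and (iii).* If $k>L/4$, use (i). Otherwise, put $m=L(1-e^{-y})$. The number of the first $L$ entries that are at most $y$ has mean $m$ and variance $me^{-y}$. If $S>y$, this number is less than $k$.

We have $m=2k$ at a point $y_0\le4k/L$. For $y\ge y_0$, Chebyshev's inequality gives $\Pr(S>y)\le4e^{-y}/m$. Under 4-wise independence the fourth central moment is at most $4m^2e^{-y}$, so $\Pr(S>y)\le64e^{-y}/m^2$. Since $dm=Le^{-y}dy$,
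$$s_2\le\frac{4k}L+\frac4L\int_{2k}^L\frac{dm}m,\qquad s_4\le\frac{4k}L+\frac{64}L\int_{2k}^L\frac{dm}{m^2}.$$

*Lower bound in (ii).* Let $r=\lceil\log_2L\rceil$, and fix distinct $z_1,\dots,z_L\in\mathbb F_2^r$. For $l\ge1$, draw independent uniform $A_l\in\mathbb F_2^r$ and $b_l\in\mathbb F_2$. Let $U_j\in[0,1]$ have $l$th binary digit $\langle A_l,z_j\rangle+b_l$. Any three of the vectors $(z_j,1)$ are linearly independent, so the $U_j$ are 3-wise independent and uniform. Set $x_j=-\ln(1-U_j)\ge U_j$ for $j\le L$, and take the other entries to be independent exponentials.

For $l\le r$, the vectors $A_1,\dots,A_l$ are linearly dependent with probability at least $2^{l-1-r}$. In that case, with probability at least $1/2$, no $z$ makes the first $l$ digits all zero. Then $\min_jU_j\ge2^{-l}$. Hence
$$\mathbb ES\ge\mathbb E\min_jU_j\ge\sum_{l=1}^r2^{-l-1}\,2^{l-2-r}\ge\frac r{16L}.$$

(iv) The function $S$ depends on only $N$ coordinates, so $s_a=k/L$ for $a\ge N$. Suppose that $s_{N-1}=k/L$. Let $\psi_1,\dots,\psi_N$ be bounded functions with mean zero under the exponential law. For small $\varepsilon$, both densities $1\pm\varepsilon\prod_j\psi_j(x_j)$ define $(N-1)$-wise exponential laws. Hence $\mathbb E_P[S\prod_j\psi_j]=0$. Let each measure $\psi_j(y)e^{-y}dy$ approach a difference of two unit point masses. By continuity, the alternating sum of $S$ over the corners of every box in $[0,\infty)^N$ vanishes.

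Now take $x_j\in\{k-1,k\}$ for $j<L$, and $x_j\in\{0,1\}$ for $L\le j\le N$. At these corners,
$$S=\min\Big\{x_1,\dots,x_{L-1},\sum_{j=L}^Nx_j\Big\}=\sum_{j=L}^Nx_j-\prod_{j=L}^Nx_j+\prod_{j=L}^Nx_j\prod_{j<L}(x_j-k+1).$$
The first two terms do not involve $x_1$, so their alternating sums vanish. That of the last term is $1$, a contradiction. ∎

For comparison, a scheme without redundant downloads needs little independence.

**Theorem 5.3.** For $t\ge4$, $\;C_t(\mathrm{sharing})=L/k$.

*Proof.* Consider the requested chunks in FCFS order, and track the $L$ times at which the threads become free. A chunk of size $y$ arriving at time $\alpha$ first raises every entry of this vector to at least $\alpha$, and then adds $y$ to the smallest entry. On sorted vectors, this update is monotone in the vector and in $y$.

Fix $R>0$. Define a dominating vector by the same rule, except that a size $y>R$ is added to all entries. The entries of this vector always differ by at most $R$. Its average $g$ therefore satisfies
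$$g_{\rm new}\le\max(g_{\rm old},\alpha+R)+\tilde y/L,$$
where $\tilde y=y$ for $y\le R$ and $\tilde y=Ly$ otherwise. Every entry is at most $g+R$. Thus each request departs at most $2R$ later than in the single-server queue with service times $h(X_i)=\sum_{j\le k}\tilde X_{i,j}/L$. The function $h$ has degree one, and $\mathbb E_Ph\to k/L$ as $R\to\infty$. Lemma 4.1 completes the proof. ∎

## VI. ANALYSIS OF OPTIMAL SCHEMES FOR $k=1$

With replication no request is ever partial, so an optimal scheme is free to spread its threads.

**Theorem 6.1.** If $k=1$ and $t\ge4$, some delay-optimal scheme has guaranteed capacity $L$.

*Proof.* Run chunk $1$ of each of the $L$ oldest requests. When fewer than $L$ requests are present, lend the spare threads to other chunks of the oldest request, and reclaim them as requests arrive. This scheme is delay-optimal by Lemma 3.4(a).

The first chunks are served as under the sharing scheme, except that a spare thread may end a service early. By the monotonicity in the proof of Theorem 5.3, no request departs later than under the sharing scheme. ∎

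## VII. ANALYSIS OF OPTIMAL SCHEMES FOR $k>1$

When $k>1$, Lemma 3.4(b) creates a bottleneck. The intervals from the first to the $k$th completion of different requests must be disjoint. We construct rows for which no on-line scheme can make these intervals reliably short.

**Theorem 7.1.** Let $2\le k\le L$. There is a stationary, ergodic, 7-wise exponential array under which every delay-optimal scheme has $\overline D=\infty$ whenever $\lambda>C\ln L/\ln k$. Here $C$ is an absolute constant, independent of $n$.

*Proof.* *Step 1: the array.* To draw a *hard* row, first draw $Z$ uniformly from $[0,1]$. Given $Z$, draw the entries independently with survival function $e^{-\Phi(y)}$, where
$$\Phi(y)=\frac{(L^{\,y-Z}-1)^+}L .$$
An entry has the form $Z+W$, where $W$ is independent of $Z$ and $\Pr(W>w)=\exp(-(L^w-1)/L)$ for $w\ge0$. Its density $g$ satisfies
$$g(y)\le\Pr(W>y-1)\le e^{2-y}.$$
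The last inequality is trivial for $y\le2$. For $y>2$, it follows from $(L^{y-1}-1)/L\ge2^{y-2}-\frac12\ge y-2$.

Put $\beta=e^{-2}/2$. Let $\nu$ produce a hard row with probability $\beta$, and otherwise produce i.i.d. entries with density $(e^{-y}-\beta g(y))/(1-\beta)$. Then $\nu$ has unit exponential marginals. Given the type of the row and $Z$, the density of each entry is at most $e^{-y}$ times a constant that depends only on $L$. So $\nu$ has bounded density with respect to $P$. Take the array of Lemma 4.3 with $a=1$.

*Step 2: the bottleneck persists.* Fix a delay-optimal scheme. Before time $\alpha_{M+1}$, it behaves as it would on the finite arrival sequence $\alpha_1,\dots,\alpha_M$. The first $M$ rows have a density with respect to $P^{\otimes M}$. Lemma 3.4(b) therefore applies to our array as well: almost surely, no two requests are ever partial together. We may also assume that every request departs almost surely, since otherwise $\overline D=\infty$.

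*Step 3: hard requests stay partial for a long time.* Condition on the marks, the row types and the variables $Z$, and consider one hard request. Let $\Lambda(\tau)$ be the sum of $\Phi(\text{age})$ over its chunks at time $\tau$. At most $L$ chunks run at once, and $\Phi'\le(\Phi+1/L)\ln L$. Hence, almost everywhere,
$$\Lambda'\le(1+\Lambda)\ln L. \tag{5}$$

Since the scheme is on-line, $\Lambda$ is the compensator of the number of finished chunks of this request. We use the time-change theorem [17]: if a simple counting process has a continuous compensator tending to infinity, the values of the compensator at the jumps form a unit-rate Poisson process. To apply it, continue the count after the departure by an independent Poisson process. Thus the values $\Gamma_1,\dots,\Gamma_k$ of $\Lambda$ at the $k$ completions are partial sums of i.i.d. unit exponentials.

By (5), the request is partial for a time of at least
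$$\frac1{\ln L}\,\ln\frac{1+\Gamma_k}{1+\Gamma_1}.$$
We have $\Pr(\Gamma_1\le1)>1/2$. Independently, $\Gamma_k-\Gamma_1\ge(k-1)/2$ with probability at least $1/8$, by the Paley–Zygmund inequality. When both events occur, the ratio above is at least $(k+3)/4\ge k^{1/4}$. So, given $B$, each marked request has probability at least $c=\beta/16$ of being partial for a time of at least
$$\theta=\frac{\ln k}{4\ln L}.$$

*Step 4: instability.* In a run of $\ell$ marked requests, let $G$ count those that are partial for a time of at least $\theta$. Their partial intervals are disjoint, so the sum in (3) is at least $\theta G(G+1)/2$. Since $\mathbb E[G\mid B]\ge c\ell$, Jensen's inequality gives (3) with $\sigma=c^2\theta$. The theorem follows with $C=4/c^2$. ∎

Theorems 5.1 and 5.2(i) show that the greedy scheme guarantees a rate of at most $1$ when $t\le7$. We now gain the missing logarithmic factor. The idea is to advance a random set of chunks evenly, using one thread. If the size of the set is drawn from many scales, its first and $k$th completions are close together on average, whatever the row is.

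**Theorem 7.2.** Let $2\le k\le L$ and $t\ge4$. Some delay-optimal scheme has guaranteed capacity at least $\ln L/(40\ln k)$.

*Proof.* If $2k>L$, the greedy scheme guarantees rate $1/2$ by Theorems 5.1 and 5.2(i), and this suffices. Otherwise, put $\kappa=2k$ and $H=\lfloor\log_\kappa L\rfloor\ge\ln L/(4\ln k)$. Choose $\eta,R>0$ with $3\eta+e^{-R}\le2/(3H)$, and an integer $K\ge\max(L,LR/\eta)$. We prove stability for $\lambda<H/10$.

*Step 1: the scheme.* For request $i$, draw $m_i$ uniformly from $\{\kappa,\kappa^2,\dots,\kappa^H\}$, and then draw a uniformly random set $J_i$ of $m_i$ of its chunks. To *focus* on request $i$ means to give it all $L$ threads until it departs, always running every unfinished chunk of $J_i$. This is possible because $m_i\le L$ and $n\ge N$.

The scheme works in rounds, and starts a round whenever it is free and a request is present. If at least $K$ requests are present, the $K$ oldest form a *full* round. Otherwise, the oldest forms a *single* round. Within a round, when no focus is in progress, the scheme applies the first rule that fits.

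1. If some request is partial, focus on it.
2. If fewer than $L$ requests of the round remain, focus on one of them. Call this focus *forced*.
3. Give one thread to each of the $L$ oldest remaining requests. The thread of request $i$ cycles through $J_i$ in quanta of length $\eta$, resuming where it last stopped.

All threads are busy whenever a request is present. Under the i.i.d. array, two requests are almost surely never partial together. The scheme is therefore delay-optimal by Lemma 3.4(a).

*Step 2: the length of a round.* Let $U_i$ and $V_i$ be the smallest and the $k$th smallest downloading times in $J_i$. Under rule 3 the ages in $J_i$ differ by at most $\eta$, so this rule spends at most $m_i(U_i+\eta)$ thread time on request $i$. When a focus under rule 1 begins, all ages in $J_i$ are at least $U_i-\eta$, so it lasts at most $V_i-U_i+\eta$. A forced focus lasts at most $V_i\le V_i-U_i+R+(U_i-R)^+$. Define
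$$Y_i=\frac{m_iU_i}L+(V_i-U_i)+(U_i-R)^++3\eta .$$

The length of a round is its total thread time divided by $L$. A single round thus lasts at most $Y_i+R$. A full round has fewer than $L$ forced focuses, and $LR\le K\eta$. It therefore lasts at most the sum of $Y_i$ over its requests.

*Step 3: averaging over the coins.* Fix a row $x$ with average entry $\bar x$, and drop the index $i$. For a level $y$, let $f=f(y)$ be the fraction of entries that are at most $y$. Given $m$, the number of such entries in $J$ is hypergeometric, with mean $mf$ and variance at most $mf(1-f)$. Let $q_m$ be the probability that this number lies in $\{1,\dots,k-1\}$, which is the event $U\le y<V$. The inequalities of Markov and Chebyshev give
$$q_m\le mf,\qquad\text{and}\qquad q_m\le\frac{4(1-f)}{mf}\quad\text{if }mf\ge\kappa.$$

We claim that $\sum_mq_m\le8(1-f)$, where the sum is over the $H$ scales. Recall that $\kappa\ge4$.

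- Suppose $f\le1/2$. The scales with $mf<1$ contribute at most $4/3$, and so do those with $mf\ge\kappa$. At most one scale remains. The sum is thus less than $4\le8(1-f)$.
- Suppose $f>1/2$. Markov's inequality for the number of entries above $y$ gives $q_\kappa\le2(1-f)$. Each larger scale contributes at most $8(1-f)/m$, and these terms sum to at most $1-f$.

Since $\int_0^\infty(1-f(y))\,dy=\bar x$, the claim gives $\mathbb E(V-U)\le8\bar x/H$. Also $\mathbb E[U\mid m]\le\bar x$ and $\mathbb Em\le4L/(3H)$. Hence the mean of $Y$ over the coins is at most
$$h(x)=\frac{28\,\bar x}{3H}+\frac1n\sum_j(x_j-R)^++3\eta .$$
This function has degree one, and $\mathbb E_Ph\le10/H$.

*Step 4: stability.* Fix $i$, and let $u\le i$ be the last request that formed a single round. That round started with fewer than $K$ requests present, and hence before $\alpha_{u+K}$. Every busy period begins with a single round, so the system does not empty between the start of that round and $d_i$. By Step 2,
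$$d_i\le R+\alpha_{u+K}+\sum_{v=u}^{i+K}Y_v .$$
Consider the single-server FCFS queue in which customer $v$ arrives at $\alpha_{v+K}$ and needs service $Y_v$. Let $D_v'$ be its delay. The last display gives
$$D_i\le R+(\alpha_{i+2K}-\alpha_i)+D'_{i+K}.$$
For $\lambda<H/10$, Lemma 4.1 bounds the mean of the right side uniformly in $i$. ∎

Theorems 7.1 and 7.2 together give
$$\sup_{\pi\text{ delay-optimal}}C_t(\pi)=\Theta\Big(\frac{\log L}{\log k}\Big)\qquad(2\le k\le L,\ \ 4\le t\le7),$$
for every $n\ge L+k-1$. Our last result shows that a bound of this kind, uniform in $n$, cannot extend to $t=8$.

**Theorem 7.3.** Let $\pi$ be the greedy scheme with an independent, uniformly random chunk order for each request. Then $\pi$ is delay-optimal. For fixed $k$ and $L$, $\;C_8(\pi)\to L/k$ as $n\to\infty$.

*Proof.* Optimality follows from Lemma 3.4(a). Round the entries down to a finite grid in $[0,R]$ that contains $0$. Let $p_z$ be the probability that a unit exponential rounds to $z$, and let $f_z$ be the fraction of entries of the row $x$ that round to $z$.

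Compare sampling without replacement to sampling with replacement. This shows that the law of the first $N$ rounded entries in a random order is within total variation distance $N^2/n+N\sum_z|f_z-p_z|$ of the i.i.d. law with marginal $(p_z)$. On the grid we have $S\le NR$. By (4) and the inequality $|y|\le n^{-1/2}+n^{1/2}y^2$, the mean service time given $x$ is at most
$$h(x)=\frac kL+\frac Nn\sum_j(x_j-\hat x_j)+NR\Big(\frac{N^2}n+N\sum_z\big(n^{-1/2}+n^{1/2}(f_z-p_z)^2\big)\Big).$$
This function has degree two. Since $\mathbb E_P(f_z-p_z)^2\le1/n$, the mean of its last term tends to zero as $n\to\infty$ for any fixed grid. The mean of the second term does not depend on $n$, and the choice of grid makes it arbitrarily small. Lemma 4.1 with $a=2$ completes the proof. ∎

## VIII. CONCLUSION

We have determined how much independence greedy retrieval needs under Poisson arrivals and exponential marginals. For fixed $k$, keeping a constant fraction of the capacity as $L$ grows takes 16-wise independence. Keeping all of it takes $4(L+k-1)$-wise independence. For $2\le k\le L$ and $4\le t\le7$, insisting on exact optimality in the i.i.d. model lowers the best guaranteed capacity from $L/k$ to $\Theta(\log L/\log k)$.

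These are worst-case results. The unstable arrays rely on rare, long runs, the constants are not optimized, and we do not claim that real traces behave this way. The examples show that measurements of low-order statistics cannot by themselves justify the greedy scheme.

Theorem 7.1 uses optimality on every finite arrival sequence. It does not cover schemes that are only approximately optimal, or optimal only in the long-run average. Two questions remain open: the tradeoff between i.i.d. delay and worst-case delay for such schemes, and the best guaranteed capacity of an optimal scheme when $t\ge8$ and $n$ is close to $L+k-1$.

## REFERENCES

[1] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu, and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," *IEEE INFOCOM*, 2014. arXiv:1404.6687.

[2] G. Liang and U. C. Kozat, "FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding," arXiv:1301.1294.

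[3] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," *IEEE INFOCOM*, 2015. arXiv:1501.01661.

[4] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

[5] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" *Allerton Conference*, 2013.

[6] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, and B. Van Houdt, "A better model for job redundancy: Decoupling server slowdown and job size," *IEEE/ACM Trans. Networking*, 2017.

[7] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "On the stability of redundancy models," *Operations Research*, 2021.

[8] D. J. Daley and T. Rolski, "Finiteness of waiting-time moments in general stationary single-server queues," *Ann. Appl. Probab.*, vol. 2, pp. 987–1008, 1992.

[9] B. Hajek and L. He, "On variations of queue response for inputs with the same mean and autocorrelation function," *IEEE/ACM Trans. Networking*, 1998.

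[10] A. Pagh, R. Pagh, and M. Ružić, "Linear probing with constant independence," *SIAM J. Comput.*, 2009.

[11] M. Pătraşcu and M. Thorup, "On the k-independence required by linear probing and minwise independence," arXiv:1302.5127.

[12] R. Peled, A. Yadin, and A. Yehudayoff, "The maximal probability that k-wise independent bits are all 1," arXiv:0801.0059.

[13] R. O'Donnell and Y. Zhao, "On closeness to k-wise uniformity," arXiv:1806.03569.

[14] L. Bazzi, "Polylogarithmic independence can fool DNF formulas," *SIAM J. Comput.*, 2009.

[15] X. Chen, S. Huang, X. Li, and H. Wang, "Bounded independence for k-min-wise hashing: Tight bounds and limitations of structured hashing," arXiv:2607.27157.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] T. C. Brown and M. G. Nair, "A simple proof of the multivariate random time change theorem for point processes," *J. Appl. Probab.*, 1988.
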